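\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\R}{\mathbb{R}}

\title{A note on sharp residual bounds for the ergodic sequence of the primal-dual hybrid gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the primal-dual hybrid gradient (PDHG) algorithm for solvable monotone inclusions, with quadratic kernels and the usual step size condition. Residuals and the initial distance $d$ to the solutions are measured in the norm of the algorithm. We show that the worst-case fixed-point residual of the average of the first $N$ iterates is $(\sqrt2+o(1))d/\sqrt N$. On a fixed problem the optimal asymptotic constant is $1$. In particular, for each $\varepsilon>0$ there is a single infinite-dimensional convex program whose ergodic residual is at least $(1-\varepsilon)d/\sqrt N$ for all large $N$, although its iterates have residual $O(1/N)$. On a fixed finite-dimensional problem the ergodic residual is $o(1/\sqrt N)$, and no better rate holds in general.
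\end{abstract}

\section{Introduction}

Let $A$ and $B$ be maximally monotone operators on real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $C:\mathcal H_1\to\mathcal H_2$ be bounded, linear and non-zero. We are interested in the primal-dual inclusion
\begin{equation}\label{eq:main}
\text{find } z=(x,y)\in\mathcal H_1\times\mathcal H_2\ \text{ s.t. }\ -C^*y\in Ax,\quad Cx\in B^{-1}y.
\end{equation}
A basic case is $B^{-1}=0$ and $A=\partial f$, with $f$ proper, convex and lower semicontinuous. Then~\eqref{eq:main} is the Karush--Kuhn--Tucker (KKT) system of the convex program
\begin{equation}\label{eq:program}
\text{minimize } f(x)\quad\text{subject to } Cx=0.
\end{equation}
The PDHG algorithm~\cite{CP11,Vu13} generates $z^n=(x^n,y^n)$ by
\begin{equation}\label{eq:pdhg}
\begin{cases}
x^{n+1}=(I+\tau A)^{-1}(x^n-\tau C^*y^n),\\
y^{n+1}=(I+\sigma B^{-1})^{-1}\big(y^n+\sigma C(2x^{n+1}-x^n)\big),
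\end{cases}
\qquad \tau,\sigma>0,\quad \tau\sigma\|C\|^2<1.
\end{equation}
We write this as $z^{n+1}=Pz^n$. The ergodic sequence and the norm of the algorithm are
\begin{equation*}
Z^N=(X^N,Y^N)=\frac1N\sum_{n=1}^Nz^n,\qquad
\|(x,y)\|_M^2=\frac{\|x\|^2}{\tau}+\frac{\|y\|^2}{\sigma}-2\langle Cx,y\rangle .
\end{equation*}

In~\cite{Nur23}, Nurbekyan carries the ergodic analysis of~\cite{CP16} over to monotone inclusions. For~\eqref{eq:pdhg} and its Bregman version, he bounds a gap function at $Z^N$ by $O(1/N)$ and deduces that the weak cluster points of $\{Z^N\}$ solve~\eqref{eq:main}. An inclusion has no objective value, and this gap depends on a test point. A measure of accuracy that can be computed from $Z^N$ alone is the residual
\begin{equation*}
r(z)=\|z-Pz\|_M ,
\end{equation*}
which vanishes exactly at the solutions. Using $PZ^N$ as the test point in the estimate of~\cite{Nur23} gives
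\begin{equation}\label{eq:basic}
r(Z^N)\le \sqrt{2/N}\,d,
\end{equation}
where $d$ is the $\|\cdot\|_M$-distance from $z^0$ to the solution set. Bounds of this kind also follow from the ergodic estimates in~\cite{MS10}. When $P$ is affine, the residuals telescope and $r(Z^N)=O(1/N)$. It is therefore natural to ask how far~\eqref{eq:basic} can be improved.

The closest earlier result is~\cite{CSYZZ26}. For each square integer $N$, the authors construct a problem of fixed dimension on which the KKT residual of ADMM at time $N$ is at least of order $N^{-1/2}$, both at the ergodic average and at the last iterate. That problem depends on $N$. For the last iterate of~\eqref{eq:pdhg}, one has $r(z^N)\le(e^{-1/2}+o(1))d/\sqrt N$ uniformly over all problems~\cite{GY20}, and $r(z^N)=o(N^{-1/2})$ on each fixed problem~\cite{DY16}. In~\cite{GPDO20}, the authors show that averaging improves the worst-case order of the primal-dual gap of the extragradient method.

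In this note, we determine the optimal constants for the ergodic residual of~\eqref{eq:pdhg}.
\begin{itemize}
\item The constant $\sqrt2$ in~\eqref{eq:basic} is asymptotically optimal, already for programs~\eqref{eq:program} in $\R^7$ that are allowed to depend on $N$ (Theorem~\ref{thm:horizon}).
\item On a fixed problem, $\limsup\sqrt N\,r(Z^N)\le d$ (Theorem~\ref{thm:upper}). For each $\varepsilon>0$, a single infinite-dimensional program~\eqref{eq:program} has $\liminf\sqrt N\,r(Z^N)\ge(1-\varepsilon)d$ and $r(z^N)=O(1/N)$ (Theorem~\ref{thm:fixed}).
\item On a fixed finite-dimensional problem, $r(Z^N)=o(N^{-1/2})$, and this cannot be improved. An explicit example with $\mathcal H_1=\R^2$ stays within a factor $O(\log^2N)$ of $N^{-1/2}$ for all large $N$ (Theorem~\ref{thm:finite}).
\end{itemize}
Thus the little-$o$ rate of the last iterate has no ergodic counterpart in Hilbert space, and averaging can turn a residual $O(1/N)$ into one of exact order $N^{-1/2}$. Theorem~\ref{thm:fixed} cannot be obtained from a direct sum of finite-dimensional examples. The iterates of such a sum converge strongly, and Theorem~\ref{thm:upper} then gives $r(Z^N)=o(N^{-1/2})$.

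\section{Notation and hypotheses}

We always assume that~\eqref{eq:main} has a solution. By the step size condition, $\|\cdot\|_M$ is a Hilbert norm equivalent to the product norm. As observed in~\cite{HY12,Vu13}, adding the monotonicity inequalities of $A$ and $B^{-1}$ in~\eqref{eq:pdhg} shows that $P$ is firmly nonexpansive in this norm:
\begin{equation}\label{eq:firm}
\big\langle Pz-Pz',\,(z-Pz)-(z'-Pz')\big\rangle_M\ge0,\quad\forall z,z'.
\end{equation}
The fixed points of $P$ are the solutions of~\eqref{eq:main}. Hence the distance from $z^n$ to any solution is nonincreasing, and $r(z^n)\le\|z^{n-1}-z^n\|_M$. Moreover, $z^n$ converges weakly to a solution $z^\infty$~\cite{Vu13}. We set
\begin{equation*}
\rho=\lim_{n\to\infty}\|z^n-z^\infty\|_M .
\end{equation*}

Up to factors depending only on $\tau,\sigma,\|C\|$, the number $r(z)$ is the norm of the usual KKT residual
\begin{equation*}
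\big(x-(I+\tau A)^{-1}(x-\tau C^*y),\ y-(I+\sigma B^{-1})^{-1}(y+\sigma Cx)\big).
\end{equation*}
Indeed, this vector and $z-Pz$ have the same first component $v$, and their second components differ by at most $2\sigma\|C\|\|v\|$.

The substitution $x=\sqrt\tau x'$, $y=\sqrt\sigma y'$ reduces~\eqref{eq:pdhg} to the case $\tau=\sigma=1$, with $C$ replaced by $\sqrt{\tau\sigma}\,C$. It preserves $r$, $d$, $\rho$ and the form~\eqref{eq:program}. We therefore take $\tau=\sigma=1$ in all constructions, and write $\prox_f=(I+\partial f)^{-1}$.

The next lemma turns a monotone trajectory into a PDHG trajectory of a convex program. It also lets us place large residuals, in a direction that the iterates never use, at points off the trajectory. The function in the proof is a perturbed Fitzpatrick function~\cite{Fit88}, and the verification is the standard convex interpolation argument; see~\cite{THG17}.

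Let $E$ be a real Hilbert space, $c\in(0,1)$, $\kappa=c^{-2}-1$, and
\begin{equation}\label{eq:spaces}
\mathcal H_1=E\times E\times\R,\qquad \mathcal H_2=E,\qquad C(\xi,\eta,\beta)=c\eta .
\end{equation}

\begin{lemma}\label{lma:lift}
Let $I_0$ be $\{1,\dots,L\}$ or $\{1,2,\dots\}$. Given $\xi_n\in E$ for $n\in\{-1,0\}\cup I_0$, put
\begin{equation*}
q_n=\xi_{n-1}-\xi_n\quad(n\ge0),\qquad e_n=q_{n-1}-q_n,\quad b_n=0\quad(n\ge1).
\end{equation*}
Let $(\xi_i,q_i,b_i)\in E\times E\times\R$, $i\in I_1$, be further triples with new indices, one of which is $(0,0,0)$, and put $e_i=0$ for $i\in I_1$. Assume that
\begin{equation}\label{eq:cond}
\langle\xi_i-\xi_j,q_i-q_j\rangle\ge\tfrac12(b_i-b_j)^2+\kappa\|e_i\|\,\|q_i-q_j\|,\quad\forall i,j\in I_0\cup I_1 .
\end{equation}
Then there are a program~\eqref{eq:program} on the spaces~\eqref{eq:spaces}, for which $z=0$ solves~\eqref{eq:main}, and an initial point such that, for all $N\in I_0$ and $i\in I_1$,
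\begin{gather}
d^2\le2\|\xi_0\|^2+\kappa\|q_0\|^2,\qquad r(z^N)^2\le2\|q_N\|^2+\kappa\|e_N\|^2,\label{eq:lift1}\\
r(Z^N)\ge|b_i|-\frac2c\left(\Big\|\frac1N\sum_{n=1}^N\xi_n-\xi_i\Big\|+\|q_i\|+\frac{\|\xi_0-\xi_N\|}{N}\right).\label{eq:lift2}
\end{gather}
\end{lemma}

\begin{proof}
For $i\in I_0\cup I_1$, define
\begin{equation*}
x_i=(\xi_i,\ q_i/c,\ -b_i),\qquad u_i=\big(q_i,\ c(\xi_i+\kappa e_i),\ b_i\big),\qquad f_i=\langle\xi_i,q_i\rangle-\tfrac12b_i^2 .
\end{equation*}
Expanding and using~\eqref{eq:cond}, we find
\begin{equation*}
f_j-f_i-\langle u_i,x_j-x_i\rangle=\langle\xi_i-\xi_j,q_i-q_j\rangle-\tfrac12(b_i-b_j)^2-\kappa\langle e_i,q_j-q_i\rangle\ge0 .
\end{equation*}
Therefore $f(x)=\sup_i\{f_i+\langle u_i,x-x_i\rangle\}$ is proper, convex and lower semicontinuous, with $f(x_i)=f_i$ and $u_i\in\partial f(x_i)$. In particular,
\begin{equation}\label{eq:prox}
\prox_f(x_i+u_i)=x_i .
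\end{equation}
The zero triple gives $0\in\partial f(0)$, so $z=0$ is a solution.

We claim that
\begin{equation*}
x^n=(\xi_n,\ q_n/c,\ 0),\qquad y^n=q_n-\xi_n,\qquad n\in\{0\}\cup I_0,
\end{equation*}
are PDHG iterates. For $n\in I_0$ we have $-y^{n-1}=\xi_n-e_n$, and so
\begin{equation*}
x^{n-1}-C^*y^{n-1}-x^n=\big(q_n,\ e_n/c+c(\xi_n-e_n),\ 0\big)=u_n .
\end{equation*}
Together with~\eqref{eq:prox}, this is the primal step. The dual step is the identity $y^n-y^{n-1}=2q_n-q_{n-1}=C(2x^n-x^{n-1})$.

For any $\xi,q\in E$, the point with $x=(\xi,q/c,0)$ and $y=q-\xi$ has squared $M$-norm $2\|\xi\|^2+\kappa\|q\|^2$. Applying this to $z^0$ and to $z^{N-1}-z^N$ gives~\eqref{eq:lift1}.

Finally, let $\Xi=\frac1N\sum_{n=1}^N\xi_n$ and $Q=(\xi_0-\xi_N)/N$. For $i\in I_1$,
\begin{equation*}
X^N-C^*Y^N=(\Xi,\ c\,\Xi+c\kappa Q,\ 0),\qquad x_i+u_i=(\xi_i+q_i,\ c\xi_i+q_i/c,\ 0).
\end{equation*}
The distance between these two points is at most $\frac2c(\|\Xi-\xi_i\|+\|q_i\|+\|Q\|)$. Since $\prox_f$ is nonexpansive, \eqref{eq:prox} shows that the last coordinate of $\prox_f(X^N-C^*Y^N)$ is within this distance of $-b_i$. The last coordinate of $X^N$ is zero, and $\|((\xi,\eta,\beta),y)\|_M\ge|\beta|$. This proves~\eqref{eq:lift2}.
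\end{proof}

\section{The ergodic residual and its decay}

We begin with the upper bounds. The first one is~\eqref{eq:basic}, whose short proof we include because the second one refines it.

\begin{theorem}\label{thm:upper}
For every solvable problem~\eqref{eq:main} and every initial point, the ergodic sequence of~\eqref{eq:pdhg} satisfies~\eqref{eq:basic} for all $N\ge1$, and
\begin{equation}\label{eq:limsup}
\limsup_{N\to\infty}\sqrt N\,r(Z^N)\le\rho\le d .
\end{equation}
In particular, $r(Z^N)=o(N^{-1/2})$ if $\{z^n\}$ converges strongly, as it does in finite dimensions.
\end{theorem}

\begin{proof}
Let $w^N=PZ^N$ and $R^N=Z^N-w^N$. Applying~\eqref{eq:firm} to $z^{n-1}$ and $Z^N$, we obtain
\begin{equation}\label{eq:step}
\langle R^N,z^n-w^N\rangle_M\le\langle z^{n-1}-z^n,z^n-w^N\rangle_M\le\tfrac12\|z^{n-1}-w^N\|_M^2-\tfrac12\|z^n-w^N\|_M^2 .
\end{equation}
The sum of the left-hand sides over $1\le n\le N$ is $Nr(Z^N)^2$. Hence $Nr(Z^N)^2\le\frac12\|z^0-w^N\|_M^2$. If $z^*$ is the solution nearest to $z^0$, then $\|w^N-z^*\|_M\le\|Z^N-z^*\|_M\le d$. Thus $\|z^0-w^N\|_M\le2d$, which gives~\eqref{eq:basic}.

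Weak convergence yields $d^2\ge\lim\|z^n-z^*\|_M^2=\rho^2+\|z^\infty-z^*\|_M^2$, so $\rho\le d$. For the remaining inequality, place the origin at $z^\infty$. Since $R^N\to0$, we have $w^N\rightharpoonup0$ and $\limsup\|w^N\|_M\le\rho$. Fix $n_0$ and use~\eqref{eq:step} only for $n>n_0$. For $N>n_0$, this gives
\begin{equation*}
Nr(Z^N)^2\le\sum_{n=1}^{n_0}\langle R^N,z^n-w^N\rangle_M+\tfrac12\|z^{n_0}\|_M^2-\tfrac12\|z^N\|_M^2+\langle z^N-z^{n_0},w^N\rangle_M .
\end{equation*}
As $N\to\infty$, the finite sum and $\langle z^{n_0},w^N\rangle_M$ tend to zero. Therefore
\begin{equation*}
\limsup_{N\to\infty}Nr(Z^N)^2\le\tfrac12\big(\|z^{n_0}\|_M^2-\rho^2\big)+\rho^2 .
\end{equation*}
Letting $n_0\to\infty$ completes the proof.
\end{proof}

Near equality in~\eqref{eq:basic} requires $\|z^0-w^N\|_M\approx2d$. The trajectory must therefore pass to the opposite side of the nearest solution without approaching it. This suggests a half circle.

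\begin{theorem}\label{thm:horizon}
Let $\tau,\sigma>0$ and $c,\varepsilon\in(0,1)$. There exist $N_0$ and $K$ with the following property. For every $N\ge N_0$ there are a program~\eqref{eq:program} with $\mathcal H_1=\R^7$, $\mathcal H_2=\R^3$, $\tau\sigma\|C\|^2=c^2$, and an initial point with $0<d<\infty$, such that
\begin{equation*}
r(Z^N)\ge(1-\varepsilon)\sqrt{2/N}\,d,\qquad r(z^N)\le Kd/N .
\end{equation*}
\end{theorem}

\begin{proof}
For $\delta\in(0,1/2)$, consider the planar curve
\begin{equation*}
\gamma(t)=\varrho(t)\big(\cos\theta(t),\sin\theta(t)\big),\qquad\varrho(t)=1-\delta t,\qquad\theta(t)=\pi(1-e^{-t/\delta}).
\end{equation*}
Let $0\le s\le t\le1$ and $\vartheta=\theta(t)-\theta(s)\in[0,\pi)$. Applying $-\frac12(\partial_s+\partial_t)$ to
\begin{equation*}
\|\gamma(s)-\gamma(t)\|^2=\delta^2(t-s)^2+2\varrho(s)\varrho(t)(1-\cos\vartheta)
\end{equation*}
gives
\begin{equation*}
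-\langle\gamma(s)-\gamma(t),\gamma'(s)-\gamma'(t)\rangle=\delta\big(\varrho(s)+\varrho(t)\big)(1-\cos\vartheta)+\varrho(s)\varrho(t)\big(\theta'(s)-\theta'(t)\big)\sin\vartheta .
\end{equation*}
The second term is nonnegative. Since $\vartheta\ge\theta'(1)(t-s)$, the first is at least a positive multiple of $(t-s)^2$. Moreover, $-\langle\gamma,\gamma'\rangle=\delta\varrho\ge\delta/2$ on $[0,1]$.

Put $\bar\gamma=\int_0^1\gamma$ and $D(t)=-\langle\gamma(t)-\bar\gamma,\gamma'(t)\rangle$. Then
\begin{equation*}
\bar D:=\int_0^1D=\tfrac12\|\gamma(0)-\bar\gamma\|^2-\tfrac12\|\gamma(1)-\bar\gamma\|^2\longrightarrow2\quad\text{as }\delta\to0,
\end{equation*}
because $\gamma(0)=(1,0)$ and $\gamma(t)\to(-1,0)$ for each $t\in(0,1]$. Fix $\delta$ such that
\begin{equation}\label{eq:delta}
\bar D-2\delta>2(1-\varepsilon)^2(1+\delta).
\end{equation}

Next, we add a small third coordinate that lets us replace $D(t)$ by its mean. For $\alpha>0$, let
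\begin{equation*}
\xi(t)=(\gamma(t),\alpha D(t))\in E=\R^3,\qquad\bar\xi=\int_0^1\xi=(\bar\gamma,\alpha\bar D),\qquad p=(0,0,1/\alpha).
\end{equation*}
Then $\langle\xi-\bar\xi,-\xi'-p\rangle=\bar D-\alpha^2(D-\bar D)D'$. Since $D$ is smooth, we can fix a small $\alpha$ and $a>0$ such that $\|\xi(0)\|^2\le1+\delta$ and, for all $s,t\in[0,1]$,
\begin{equation}\label{eq:strict}
\begin{aligned}
-\langle\xi(s)-\xi(t),\xi'(s)-\xi'(t)\rangle&\ge a(t-s)^2,&\qquad-\langle\xi(t),\xi'(t)\rangle&\ge a,\\
\langle\xi(t)-\bar\xi,-\xi'(t)-p\rangle&\ge\bar D-\delta,&\langle\bar\xi,p\rangle&=\bar D .
\end{aligned}
\end{equation}

We apply Lemma~\ref{lma:lift} to $\xi_n=\xi(n/N)$, $-1\le n\le N$, and the two further triples
\begin{equation*}
(0,0,0),\qquad(\bar\xi,\ p/N,\ b),\qquad\text{where }\tfrac12b^2=(\bar D-2\delta)/N,\quad b>0 .
\end{equation*}
Below, $K$ denotes constants independent of $N$. The function $t\mapsto N(\xi(t-1/N)-\xi(t))+\xi'(t)$ is $O(1/N)$ in $C^1[0,1]$. Also $\|q_n\|\le K/N$ and $\|e_n\|\le K/N^2$.

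For distinct $n,n'\in I_0$, the left-hand side of~\eqref{eq:cond} is thus at least $(a-K/N)(n-n')^2/N^3$, and the right-hand side is at most $K|n-n'|/N^4$. For the other pairs, multiply~\eqref{eq:cond} by $N$ and use~\eqref{eq:strict}:
\begin{center}
\begin{tabular}{lll}
pair & left side at least & right side at most\\ \hline
$n\in I_0$ and $(0,0,0)$ & $a-K/N$ & $K/N^2$\\
$n\in I_0$ and $(\bar\xi,p/N,b)$ & $\bar D-\delta-K/N$ & $\bar D-2\delta+K/N^2$\\
$(0,0,0)$ and $(\bar\xi,p/N,b)$ & $\bar D$ & $\bar D-2\delta$
\end{tabular}
\end{center}
Hence~\eqref{eq:cond} holds for all large $N$. Since $\frac1N\sum_{n=1}^N\xi_n=\bar\xi+O(1/N)$, the lemma gives
\begin{equation*}
r(Z^N)\ge\sqrt{\frac{2(\bar D-2\delta)}{N}}-\frac KN,\qquad d^2\le2(1+\delta)+\frac K{N^2},\qquad r(z^N)\le\frac KN .
\end{equation*}
The first assertion follows from~\eqref{eq:delta}. By~\eqref{eq:basic}, $d$ is bounded away from zero for large $N$, which gives the second.
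\end{proof}

We now show that~\eqref{eq:limsup} is optimal, even for the lower limit. By Theorem~\ref{thm:upper}, the iterates must fail to converge strongly. Trajectories that drift slowly along a weakly null curve near a sphere are familiar from~\cite{GL75,Hun04}. In~\cite{BT26}, the authors show that even the Ces\`aro means of firmly nonexpansive iterates need not converge strongly. Here we must also prescribe large residuals along the whole curve of averages, compatibly with the trajectory and with one another.

\begin{theorem}\label{thm:fixed}
Let $\tau,\sigma>0$ and $c,\varepsilon\in(0,1)$. There are a program~\eqref{eq:program} on separable infinite-dimensional Hilbert spaces with $\tau\sigma\|C\|^2=c^2$, and an initial point with $0<d<\infty$, such that
\begin{equation*}
\liminf_{N\to\infty}\sqrt N\,r(Z^N)>(1-\varepsilon)d,\qquad r(z^N)=O(1/N).
\end{equation*}
\end{theorem}

\begin{proof}
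Fix $\delta\in(0,1/5)$ with $1-5\delta>(1-\varepsilon)^2(1+\delta)$, and put $\mu=1-\delta$. The letters $K$ and $a$ denote positive constants that depend only on $\delta$ and $c$.

\medskip\noindent\emph{Step 1: a scale-invariant curve.}
Let $E=L^2(\R)$, and let $\phi\in E$ be the unit vector whose Fourier transform is a positive multiple of $\zeta\mapsto(\delta^2+\zeta^2)^{-2}$. Then $\phi$ is real, even, and belongs to $H^3(\R)$. Inverting the transform $(\delta^2+\zeta^2)^{-4}$ gives
\begin{equation*}
k(\theta):=\langle\phi,\phi(\cdot-\theta)\rangle=\Big(1+v+\frac{2v^2}5+\frac{v^3}{15}\Big)e^{-v},\qquad v=\delta|\theta| .
\end{equation*}
For $\theta\ge0$ we have $-k'(\theta)=\delta(3v+3v^2+v^3)e^{-v}/15$. Thus $k$ is even, decreases strictly from $1$ to $0$ on $[0,\infty)$, and satisfies
\begin{equation}\label{eq:k}
|k'|\le\delta\ \text{ on }\R,\qquad-k'(\theta)\ge a\theta\ \text{ on }[0,\log2].
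\end{equation}
For $t,u>0$, define
\begin{equation*}
\gamma(t)=\phi(\cdot-\log t),\qquad\bar\gamma(t)=\frac1t\int_0^t\gamma(s)\,ds,\qquad m(u)=\int_0^1k\Big(\log\frac uv\Big)dv .
\end{equation*}
Then $\langle\gamma(s),\bar\gamma(t)\rangle=m(s/t)$. The function $m$ is continuously differentiable on $(0,\infty)$, and
\begin{equation}\label{eq:m}
m(0+)=0,\qquad m(1/2)>\mu,\qquad\sup m<1,\qquad m'\ge-\delta .
\end{equation}
The first property follows by dominated convergence. For the second, \eqref{eq:k} gives $m(1/2)\ge1-\delta\int_0^1|\log2v|\,dv=1-\delta\log2$. The third follows from $m\le\|\bar\gamma(1)\|<1$. For the last, write $m'(u)=u^{-1}\int_0^1k'(\log(u/v))\,dv$. The integrand is nonnegative for $v\ge u$ and at least $-\delta$ for $v<u$.

\medskip\noindent\emph{Step 2: the data at the averages.}
We construct $\Phi\in C_c^\infty(0,\infty)$ such that
\begin{equation}\label{eq:Phi}
\Phi(1)=\mu,\qquad\Phi'\le m'+2\delta,\qquad\Phi(u)+u\Phi(1/u)\le2\mu\sqrt u\quad\text{for }u\ge1 .
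\end{equation}
By~\eqref{eq:m}, the continuous function $m'+\delta$ is nonnegative, and its integral over $(0,1/2)$ exceeds $\mu$. Hence there are $V\ge3$ and a smooth $\Phi_0$ with $0\le\Phi_0'\le m'+\delta$ that vanishes on $(0,1/V]$ and equals $\mu$ on $[1/2,\infty)$.

Next, choose a smooth $\chi\ge0$ with $\chi'\ge-\delta$ such that
\begin{equation*}
\chi=0\text{ on }(0,\tfrac12],\qquad\chi(u)=(u-1)^2\text{ on }[1,V],\qquad\chi\ge\mu\text{ on }[V,\infty),\qquad\chi=\mu\text{ near }\infty .
\end{equation*}
To the left of $1$, it suffices to cut off $(u-1)^2$ on a sufficiently short interval. To the right of $V$, let $\chi$ descend slowly to $\mu$.

Put $\Phi=\Phi_0-\chi$. This function has compact support and the first two properties in~\eqref{eq:Phi}. If $1\le u\le V$, then
\begin{equation*}
\Phi(u)+u\Phi(1/u)\le\mu-(u-1)^2+\mu u\le2\mu\sqrt u,
\end{equation*}
because $\mu(\sqrt u-1)^2\le(u-1)^2$. If $u\ge V$, then $\Phi(1/u)=0$ and $\Phi(u)\le0$. This proves~\eqref{eq:Phi}.

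Let $F(\theta)=\Phi'(e^\theta)$, so that $F\in C_c^\infty(\R)$. The even function $\phi$ is a multiple of a fundamental solution of $(\delta^2-\partial^2)^2$. Therefore a suitable multiple $\psi$ of $(\delta^2-\partial^2)^2F$ satisfies $\langle\phi(\cdot-\theta),\psi\rangle=F(\theta)$ for all $\theta$. Setting $p(t)=t^{-1}\psi(\cdot-\log t)$, we obtain
\begin{equation}\label{eq:p}
\|p(t)\|\le\frac Kt,\qquad\langle\gamma(s),p(t)\rangle=\frac{\Phi'(s/t)}t,\qquad\langle\bar\gamma(s),p(t)\rangle=\frac{\Phi(s/t)}s .
\end{equation}

\medskip\noindent\emph{Step 3: verification of~\eqref{eq:cond}.}
Let
\begin{equation*}
\xi(t)=\varrho(t)\gamma(t),\qquad\varrho(t)=1+t^{-3/4},\qquad b(t)=\sqrt{2(1-5\delta)/t}.
\end{equation*}
For a large $t_0\ge2$, we take $\xi_n=\xi(t_0+n)$ for all $n\ge-1$. The further triples are $(0,0,0)$ and $(\bar\gamma(t),p(t),b(t))$ for $t\ge t_0$.

Since $\phi\in H^3(\R)$, we have $\|\xi^{(j)}(t)\|\le Kt^{-j}$ for $t\ge1$ and $0\le j\le3$. Consequently, the functions $q(t)=\xi(t-1)-\xi(t)$ and $\omega=q+\xi'$ satisfy, for $t\ge2$,
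\begin{equation}\label{eq:errors}
\|q(t)\|\le Kt^{-1},\qquad\|q'(t)\|+\|\omega(t)\|\le Kt^{-2},\qquad\|\omega'(t)\|\le Kt^{-3}.
\end{equation}
Moreover, $q_n=q(t_0+n)$ and $\|e_n\|\le K(t_0+n)^{-2}$. There are four kinds of pairs in~\eqref{eq:cond}.

\smallskip
\emph{Two averages.} For $t_0\le s\le t$ and $u=t/s$, \eqref{eq:Phi} and~\eqref{eq:p} yield
\begin{equation*}
\begin{split}
\langle\bar\gamma(s)-\bar\gamma(t),p(s)-p(t)\rangle&=\frac\mu s+\frac\mu t-\frac{u\Phi(1/u)+\Phi(u)}t\\
&\ge\mu\big(s^{-1/2}-t^{-1/2}\big)^2\ge\tfrac12\big(b(s)-b(t)\big)^2 .
\end{split}
\end{equation*}
This is~\eqref{eq:cond}, since $e_i=0$ for these indices.

\smallskip
\emph{An iterate and an average.} Let $s=t_0+n$ with $n\ge1$, and let $t\ge t_0$. Using $1\le\varrho(s)\le2$ and~\eqref{eq:m}--\eqref{eq:p}, we get
\begin{equation*}
\begin{split}
\langle\bar\gamma(t)-\xi(s),p(t)+\xi'(s)\rangle&=\frac{\mu+\varrho(s)\big(m'(s/t)-\Phi'(s/t)\big)}t+|\varrho'(s)|\big(\varrho(s)-m(s/t)\big)\\
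&\ge\frac{1-5\delta}t+as^{-7/4}.
\end{split}
\end{equation*}
By~\eqref{eq:errors}, replacing $\xi'(s)$ with $-q(s)$ changes the left-hand side by at most $Ks^{-2}$. For either order of the two indices, the right-hand side of~\eqref{eq:cond} is at most $(1-5\delta)/t+Ks^{-2}$. Thus~\eqref{eq:cond} holds when $t_0$ is large.

\smallskip
\emph{Two iterates.} Let $s<t$ belong to $\{t_0+n:n\ge1\}$, and put $h=1/s-1/t$ and $\theta=\log(t/s)$. We apply $-\frac12(\partial_s+\partial_t)$ to
\begin{equation*}
\|\xi(s)-\xi(t)\|^2=\big(\varrho(s)-\varrho(t)\big)^2+2\varrho(s)\varrho(t)\big(1-k(\theta)\big).
\end{equation*}
Since $\varrho\ge1$ is decreasing and convex, all resulting terms are nonnegative, and
\begin{equation}\label{eq:twoiterates}
-\langle\xi(s)-\xi(t),\xi'(s)-\xi'(t)\rangle\ge|\varrho'(s)|\big(1-k(\theta)\big)+|k'(\theta)|h\ge as^{1/4}h^2 .
\end{equation}
For the last inequality, if $t\ge2s$, use the first term and $h\le1/s$. If $t\le2s$, use the second term, \eqref{eq:k}, and $\theta\ge1-s/t=sh$.

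Furthermore,
\begin{equation*}
\|\xi(s)-\xi(t)\|\le K\min\{1,\theta\}\le Ksh,\qquad\|\omega(s)-\omega(t)\|\le K(s^{-2}-t^{-2})\le Kh/s .
\end{equation*}
Hence replacing $-\xi'$ with $q$ in~\eqref{eq:twoiterates} costs at most $Kh^2$. By~\eqref{eq:errors}, the right-hand side of~\eqref{eq:cond} is at most $Ks^{-2}h$. This is also at most $Kh^2$, because $t\ge s+1$ implies $h\ge1/(2s^2)$. Again~\eqref{eq:cond} holds when $t_0$ is large.

\smallskip
\emph{The zero triple.} Translates of $\phi$ tend weakly to zero, so $\xi_n\rightharpoonup0$, while $q_n\to0$ strongly. Taking $j=n\to\infty$ in the cases already proved gives~\eqref{eq:cond} when $j$ indexes the zero triple. The inequality with the indices exchanged is weaker, since the zero triple has $e_j=0$.

\medskip\noindent\emph{Step 4: conclusion.}
Fix $t_0$ so large that~\eqref{eq:cond} holds and $2\varrho(t_0)^2+\kappa\|q(t_0)\|^2\le2(1+\delta)$. Lemma~\ref{lma:lift} provides a program with $d^2\le2(1+\delta)$ and $r(z^N)=O(1/N)$.

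Let $t=t_0+N$. Since $\|\gamma'(s)\|\le K/s$ and $\|\xi(s)-\gamma(s)\|=s^{-3/4}$, we have
\begin{equation*}
\Big\|\sum_{n=1}^N\xi_n-t\bar\gamma(t)\Big\|\le t_0+K\sum_{n=1}^N(t_0+n)^{-3/4}=O(N^{1/4}).
\end{equation*}
Therefore $\frac1N\sum_{n=1}^N\xi_n=\bar\gamma(t)+O(N^{-3/4})$, and~\eqref{eq:lift2} gives $r(Z^N)\ge b(t_0+N)-O(N^{-3/4})$. It follows that
\begin{equation*}
\liminf_{N\to\infty}Nr(Z^N)^2\ge2(1-5\delta)>2(1-\varepsilon)^2(1+\delta)\ge(1-\varepsilon)^2d^2 .
\end{equation*}
Finally, $d>0$ by~\eqref{eq:basic}.
\end{proof}

\begin{remark}
The same data give a single problem for ADMM, the method studied in~\cite{CSYZZ26}. Condition~\eqref{eq:cond} remains true with $c=1$ and $\kappa=0$. Define $f$ with these values as in Lemma~\ref{lma:lift}, and let $\Pi$ be the orthogonal projection onto $\ker C$. ADMM with unit penalty for minimizing $f(x)$ subject to $x=x'$, $x'\in\ker C$, reads
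\begin{equation*}
x^n=\prox_f(x'^{\,n-1}-\lambda^{n-1}),\qquad x'^{\,n}=\Pi(x^n+\lambda^{n-1}),\qquad\lambda^n=\lambda^{n-1}+x^n-x'^{\,n}.
\end{equation*}
By~\eqref{eq:prox}, it has the trajectory $x^n=(\xi_n,q_n,0)$, $x'^{\,n}=(\xi_n,0,0)$, $\lambda^n=(0,-\xi_n,0)$. The KKT residual
\begin{equation*}
\|x-\prox_f(x-\lambda)\|+\|x'-\Pi(x'+\lambda)\|+\|x-x'\|
\end{equation*}
is at most $2\|q_N\|=O(1/N)$ at the $N$th iterate. At the ergodic average, $x-\lambda=(\Xi,\Xi+Q,0)$ in the notation of Lemma~\ref{lma:lift}. The proof of~\eqref{eq:lift2} then shows that the residual is at least a positive multiple of $N^{-1/2}$ for all large $N$.
\end{remark}

It remains to treat fixed problems in finite dimensions. Here it suffices to take $A=\partial f$, $B=0$ and $y^0=0$. For any admissible $C$ we then have $y^n=0$, and for $\tau=1$,
\begin{equation}\label{eq:ppa}
x^{n}=\prox_f(x^{n-1}),\qquad r(Z^N)=\|X^N-\prox_f(X^N)\| .
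\end{equation}

\begin{remark}
Problems of the form~\eqref{eq:ppa} could not have been used in Theorems~\ref{thm:horizon} and~\ref{thm:fixed}. For them, the left-hand side of~\eqref{eq:step} is at most
\begin{equation*}
f(x^n)-\min f\le\tfrac12\|x^{n-1}-x^*\|^2-\tfrac12\|x^n-x^*\|^2,
\end{equation*}
where $x^*$ is the minimizer nearest to $x^0$. Summing gives $r(Z^N)\le d/\sqrt{2N}$, half of the bound~\eqref{eq:basic}. Using this estimate only for $n>n_0$ gives $r(Z^N)=o(N^{-1/2})$ in every Hilbert space. The coupling with the dual variable is thus essential in both convex examples.
\end{remark}

\begin{theorem}\label{thm:finite}
Let $B=0$ and $y^0=0$, and let $\mathcal H_2,C,\tau,\sigma$ be arbitrary subject to the condition in~\eqref{eq:pdhg}.
\begin{enumerate}
\item[(a)] If $\mathcal H_1=\R$, then for every positive sequence $\varepsilon_N\to0$ there are a convex $f:\R\to\R$ and $x^0$ such that, with $A=\partial f$, we have $r(Z^N)\ge\varepsilon_N/\sqrt N$ for infinitely many $N$.
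\item[(b)] If $\mathcal H_1=\R^2$, there are a convex $f:\R^2\to\R$ and $x^0$ such that, with $A=\partial f$,
\begin{equation*}
r(Z^N)\ge\frac1{2\sqrt N\log^2N}\quad\text{for all large }N,\qquad r(z^N)=O\Big(\frac1{N\log^2N}\Big).
\end{equation*}
\end{enumerate}
In both cases $z=0$ solves~\eqref{eq:main}.
\end{theorem}

\begin{proof}
By scaling, we may use~\eqref{eq:ppa}.

(a) Choose integers $k_1\ge2$ and $k_{j+1}\ge4k_j^3$ such that $\varepsilon_{k_j^2}\le2^{-j-3}$ for all $j\ge1$. Put $s_j=2^{-j}/k_j$. Let $f$ be the continuous convex function that vanishes on $(-\infty,0]$, has slope $s_j$ on $[2^{-j},2^{1-j}]$, and has slope $s_1$ on $[1,\infty)$.

Starting from $x^0=1$, the iterates cross $[2^{-j},2^{1-j}]$ in $k_j$ steps of length $s_j$. They reach $2^{-j}$ at time $k_1+\dots+k_j\le2k_j\le k_j^2$, and all later steps have length at most $s_{j+1}$. Hence, for $N=k_j^2$,
\begin{equation*}
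X^N-2^{-j}\ge\frac{s_jk_j(k_j-1)}{2N}-Ns_{j+1}\ge\frac{s_j}4-\frac{s_j}8=\frac{s_j}8 .
\end{equation*}
Let $w=\prox_f(X^N)$. If $w\le2^{-j}$, then $X^N-w\ge s_j/8$. Otherwise $X^N-w\in\partial f(w)\subset[s_j,\infty)$. In both cases $r(Z^N)\ge2^{-j-3}/\sqrt N\ge\varepsilon_N/\sqrt N$.

(b) Let $g(t)=0$ for $t\le0$ and $g(t)=e^{-1/(2t)}$ for $0<t\le1/4$, and continue $g$ by its tangent line for $t\ge1/4$. Then $g$ is convex, nonnegative, nondecreasing and $C^1$. Put $h=g^2$ and
\begin{equation*}
f(x_1,x_2)=\tfrac12\big(\max\{h(x_1),x_2\}\big)^2,\qquad x^0=\big(1/4,\,h(1/4)\big).
\end{equation*}
This function is convex and nondecreasing in each variable, and $f(0)=\min f$.

We claim that $x^n=(a_n,h_n)$, where $h_n=h(a_n)$ and $0<a_n<a_{n-1}$. Given $a_{n-1}$, the intermediate value theorem provides $a_n\in(0,a_{n-1})$ such that
\begin{equation}\label{eq:kink}
\frac{a_{n-1}-a_n}{h_nh'(a_n)}+\frac{h_{n-1}-h_n}{h_n}=1 .
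\end{equation}
Denote the two positive terms by $\theta_n$ and $1-\theta_n$. Then
\begin{equation*}
(a_{n-1}-a_n,\ h_{n-1}-h_n)=h_n\big(\theta_nh'(a_n),\,1-\theta_n\big)\in\partial f(a_n,h_n),
\end{equation*}
which proves the claim.

By~\eqref{eq:kink}, the decreasing sequence $a_n$ cannot have a positive limit. Since $a_{n-1}-a_n=\theta_nh_n^2/a_n^2$, it follows that $a_{n-1}/a_n\to1$ and
\begin{equation*}
\log\frac{h_{n-1}}{h_n}=\frac1{a_n}-\frac1{a_{n-1}}=\frac{\theta_nh_n^2}{a_n^3a_{n-1}}\longrightarrow0 .
\end{equation*}
Thus $\theta_n\to1$. The sequence $v_n=h_n^{-2}=e^{2/a_n}$ therefore satisfies $v_{n-1}/v_n\to1$ and $v_n-v_{n-1}\sim2a_n^{-4}=\frac18\log^4v_n$. By the mean value theorem, the increments of $v_n/\log^4v_n$ tend to $1/8$. Hence
\begin{equation*}
h_n\sim\frac{\sqrt8}{\sqrt n\log^2n},\qquad a_n\sim\frac2{\log n}.
\end{equation*}
Since $h$ is Lipschitz on $[0,1/4]$, we obtain $r(z^n)\le\|x^{n-1}-x^n\|=O(h_n^2/a_n^2)=O(1/(n\log^2n))$.

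Summing the asymptotics of $h_n$ and $\sqrt{h_n}$, and applying Jensen's inequality to $g$, we find
\begin{equation*}
X_2^N\sim2h_N,\qquad h(X_1^N)\le\Big(\frac1N\sum_{n=1}^N\sqrt{h_n}\Big)^2\sim\frac{16}9h_N .
\end{equation*}
Let $w=\prox_f(X^N)$. The subgradients of $f$ have nonnegative coordinates, so $w_1\le X_1^N$. If $w_2>h(w_1)$, then $f(x)=x_2^2/2$ near $w$, and $X_2^N-w_2=X_2^N/2$. Otherwise $X_2^N-w_2\ge X_2^N-h(X_1^N)$. In both cases $r(Z^N)\ge(\frac29-o(1))h_N$. Since $\frac29\sqrt8>\frac12$, the proof is complete.
\end{proof}

\end{document}
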